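# Sparse approximation of arbitrary data in Descartes bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate arbitrary real data by a sparse linear combination of $N$ given functions. The functions are assumed to form a Descartes basis on the nodes, which means that all minors of the collocation matrix are positive. This holds for monomials at positive nodes, for real exponentials at real nodes, and for Chebyshev and other orthogonal polynomials at nodes to the right of their zeros. We give a randomized algorithm which returns a combination of $\mathcal O(M\log^3(2M))$ basis functions. With probability at least $1/2$, its maximum error is not larger than that of the best combination of $M$ basis functions. The algorithm solves $\mathcal O(M^2\log(2M)\log(2N))$ linear programs. Nothing is assumed about the data, the spacing of the nodes, the conditioning of the basis, or the signs, sizes and separation of the terms. For $m$ samples with independent sub-Gaussian noise, we obtain a mean absolute error of order $\sqrt{M/m}$ up to logarithmic factors. We also treat exponential sums with arbitrary real exponents in a bounded interval, up to an arbitrarily small additional error.

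*Key words and phrases:* Sparse approximation, sparse interpolation, Descartes system, totally positive matrix, best $M$-term approximation, exponential fitting, alternant, randomized algorithm.

AMS *Subject Classifications:* 41A50, 41A30, 65D05, 15B48, 68W20.

## 1 Introduction

Prony-like methods reconstruct a sum of $M$ terms from only $2M$ samples. This was shown for monomials in [1], for Chebyshev polynomials sampled in $[1,\infty)$ in [19], and by Potts and Tasche [22] for Chebyshev polynomials sampled on a Chebyshev grid. These methods factorize a Hankel or Toeplitz-plus-Hankel matrix. Hence they need special nodes, and the reconstruction theorems assume that the data are exactly sparse. The statistical behavior under noise is left open in [22].

In data fitting, the nodes are usually prescribed and no sparse model is exact. One then wants a short expansion which fits as well as the best expansion with $M$ terms. Let $\varphi_1,\dots,\varphi_N$ be real functions, let $x_1<\dots<x_m$ be nodes, and set
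$$A:=\big(\varphi_n(x_k)\big)_{k,n=1}^{m,N}.$$
A vector is called *$M$-sparse* if it has at most $M$ nonzero components. For given $y\in\mathbb R^m$, the problem reads
$$\min\big\{\|y-Ac\|_\infty;\ c\in\mathbb R^N\text{ is $M$-sparse}\big\}.\tag{1.1}$$
Exhaustive search needs $\binom NM$ linear programs. For general matrices the problem is NP-hard [21]. Under a standard complexity assumption it remains intractable if $M$ times any fixed power of $\log N$ terms are allowed [13]. The guarantee for the greedy method in [21] depends on the conditioning of $A$, which is extremely poor for monomials and real exponentials.

We call $\varphi_1,\dots,\varphi_N$ a *Descartes basis* on the nodes if $A$ is *strictly totally positive*, i.e., if all minors of $A$ are positive. Examples are listed in Section 6. For such bases, (1.1) is the discrete form of approximation by $\gamma$-polynomials, which was introduced by Hobby and Rice [15] and developed by Braess [3]. That theory describes local best approximations by alternants, but there can be several local best approximations, and it gives no polynomial bound for the cost of finding a global one.

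Efficient methods are known under additional assumptions. Sums with nonnegative coefficients can be recovered by convex optimization [10, 12]. For sums of harmonics on an interval, the algorithms of [6, 4] tolerate noise without a frequency gap, but they choose their own nodes and lose a constant factor in the error. Sparse interpolation at prescribed positive rational nodes was shown to be decidable in [2], while the efficient algorithms surveyed in [23] all choose their nodes.

In this paper we show that, for every Descartes basis and all data, the error (1.1) can be attained in randomized polynomial time with slightly more terms. Put
$$K:=\lceil\log_2M\rceil+4,\qquad q:=2^K,\qquad R:=21\,qK^3=\mathcal O\big(M\log^3(2M)\big).\tag{1.2}$$
Our main result, Theorem 4.3, yields an $R$-sparse vector $z$ such that, with any prescribed probability less than one,
$$\|y-Az\|_\infty\le\|y-Ac\|_\infty\quad\text{for all $M$-sparse }c\in\mathbb R^N.$$
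There is no constant factor in the error, and $R$ depends only on $M$. The number of linear programs grows only logarithmically with $N$. To our knowledge, no polynomial-time algorithm with this guarantee was known, even for monomials. Some increase of the number of terms is necessary, because (1.1) is still NP-hard for Descartes bases (Example 6.3).

The method draws a random support and determines roughly where one more term would be most useful. We prove that, on average, this position lies near an optimal support, even if the optimal terms almost cancel. The next random support is then concentrated there. Several tools are borrowed. The sign arguments of Section 2 are close to those in [3] and to the improvement theorem of Smith [24]. Repeated indices are resolved by a parking rule as in [18]. The multiplicative update and its potential follow Littlestone [20] and Clarkson [8]. Testing residuals by sums over intervals is familiar from statistics [9, 5].

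The paper is organized as follows. In Section 2 we study best approximation on a fixed support and show that the sign of the alternant depends monotonically on each index. In Section 3 we use this monotonicity to locate an optimal support. Section 4 contains the algorithm and the main theorem. In Section 5 we treat noisy data and real exponents. Examples and the limits of the method are discussed in Section 6.

We use the following notation. The columns of $A$ are $a_1,\dots,a_N$, and $V_T:=\operatorname{span}\{a_t;\,t\in T\}$. An *interval* is a nonempty set of consecutive integers in $\{1,\dots,m\}$. For sets of integers, $J<J'$ means that every element of $J$ is smaller than every element of $J'$. For $e\in\mathbb R^m$ we write $e(J):=\sum_{k\in J}e_k$. The union of multisets, with multiplicities added, is denoted by $+$. *Monotone* means nondecreasing or nonincreasing. Throughout, $A$ is strictly totally positive.

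## 2 Best approximation for known support

For a parameter $\alpha\ge0$ we introduce the norm
$$\|e\|_{(\alpha)}:=\max_J\frac{|e(J)|}{\alpha+|J|}\qquad(e\in\mathbb R^m),\tag{2.1}$$
where $J$ runs over all intervals. We have $\|e\|_{(\alpha)}\le\|e\|_\infty$, with equality for $\alpha=0$. Positive values of $\alpha$ will be used in Section 5 to average out noise. In Sections 2–4, both $\alpha$ and $y\in\mathbb R^m$ are fixed.

We start with a form of Descartes' rule of signs.

**Lemma 2.1** *Let $T=\{t_1<\dots<t_p\}$, $v=\sum_{j=1}^pv_j\,a_{t_j}$, and $\tau\in\{-1,1\}$. Let $\lambda_1,\dots,\lambda_p\in\mathbb R^m$ be nonzero, nonnegative vectors with $\operatorname{supp}\lambda_1<\dots<\operatorname{supp}\lambda_p$.*

(i) *The matrix $B:=(\lambda_i^{\mathrm T}a_{t_j})_{i,j=1}^p$ is strictly totally positive.*

(ii) *If $v\ne0$ and $\tau(-1)^{i-1}\lambda_i^{\mathrm T}v\ge0$ for all $i$, then $\tau(-1)^{j-1}v_j>0$ for all $j$.*

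(iii) *If $\tau(-1)^{i-1}v(J_i)\ge0$ for $p+1$ intervals $J_1<\dots<J_{p+1}$, then $v=0$.*

*Proof.* By multilinearity in the rows, each minor of $B$ is a nonempty sum of minors of $A$ with positive factors. This gives (i). By Cramer's rule, the $(j,i)$th entry of $B^{-1}$ is nonzero and has the sign $(-1)^{i+j}$. In (ii), the vector $(\lambda_i^{\mathrm T}v)_i=B\,(v_j)_j$ is nonzero, and multiplication by $B^{-1}$ gives the assertion. In (iii), assume that $v\neq0$. Applying (ii) to the indicator vectors of $J_1,\dots,J_p$ and of $J_2,\dots,J_{p+1}$ gives both $\tau v_1>0$ and $\tau v_1<0$, a contradiction. ∎

Let $e\ne0$. An interval $J$ is called *extremal* for $e$ if it attains the maximum in (2.1). Its sign is the sign of $e(J)$.

Extremal intervals $J,J'$ of opposite signs are disjoint. Indeed, we have
$$|e(J)-e(J')|=(2\alpha+|J|+|J'|)\,\|e\|_{(\alpha)}.$$
On the other hand, $e(J)-e(J')$ is a signed sum of $e$ over at most two intervals of total length $|J|+|J'|-2\,|J\cap J'|$. By (2.1) this forces $J\cap J'=\emptyset$.

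Therefore every point of the union $W$ of all extremal intervals has a well-defined sign. Let $\tau(e)$ be the sign of the smallest point of $W$, and put $\tau(0):=0$. An *alternant of length $p$* for $e$ is a sequence of extremal intervals $J_1<\dots<J_p$ with the signs $\tau(e),-\tau(e),\tau(e),\dots$ For $\alpha=0$, the next lemma is the classical alternation theorem.

**Lemma 2.2** *Let $T\ne\emptyset$, $u\in V_T$, and $e:=y-u\ne0$. Then $u$ is a best approximation of $y$ from $V_T$ in the norm* (2.1) *if and only if $e$ has an alternant of length $|T|+1$. In this case $u$ is the only best approximation.*

*Proof.* 1. Assume that such an alternant exists, and let $u'\in V_T$ satisfy $\|y-u'\|_{(\alpha)}\le\|e\|_{(\alpha)}$. Then the sums of $u'-u=e-(y-u')$ over the alternant alternate weakly in sign. Lemma 2.1 (iii) gives $u'=u$.

2. Let $u$ be a best approximation. Split $W$, in its natural order, into maximal runs of constant sign, and let $p$ be the number of runs. Choose a point in each run and an extremal interval containing it. Consecutive chosen intervals have opposite signs and are therefore disjoint. Thus they form an alternant of length $p$.

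Assume that $p\le|T|$. Since $u$ is optimal, no $v\in V_T$ satisfies $e(J)\,v(J)>0$ for all extremal $J$. By the separation theorem, some convex combination $\lambda$ of the signed indicator vectors of the extremal intervals is orthogonal to $V_T$. There is no cancellation in this combination. Its nonzero restrictions to the runs give a representation $\lambda=\pm\lambda_1\pm\dots\pm\lambda_{p'}$ with $1\le p'\le|T|$ and vectors $\lambda_i$ as in Lemma 2.1. For any $p'$ indices from $T$, the rows of $B$ are then linearly dependent. This contradicts Lemma 2.1 (i). ∎

Let $u_T$ denote the best approximation of $y$ from $V_T$, and put
$$E(T):=\|y-u_T\|_{(\alpha)},\qquad\tau(T):=\tau(y-u_T).$$
These quantities are obtained from a linear program with $|T|+1$ unknowns and $m(m+1)$ inequalities. For $\alpha=0$, already $2m$ inequalities suffice. For a threshold $\eta\ge0$ we define
$$\sigma(T):=\begin{cases}\tau(T)&\text{if }E(T)>\eta,\\0&\text{if }E(T)\le\eta.\end{cases}\tag{2.2}$$
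The following lemma holds for arbitrary data $y$. It is the reason why no exact sparse model is needed.

**Lemma 2.3** *For every nonempty $P\subset\{1,\dots,N\}$, the function $t\mapsto\sigma(P\cup\{t\})$ is monotone on the complement of $P$.*

*Proof.* We write $u_t,E_t,\tau_t,\sigma_t$ for the quantities belonging to $P\cup\{t\}$.

1. Assume that $u_t\in V_P$ for some $t$. Then $y-u_t$ is zero or has an alternant of length $|P|+2$. By Lemma 2.2 we have $u_{t'}=u_t$ for all $t'\notin P$, so the function is constant.

2. Now let $u_t\notin V_P$ for all $t$. Then $E(P)>0$. Put $\pi(t):=|\{p\in P;\,p<t\}|$. Since $E_t\le E(P)$, the sums of the nonzero vector $u_t-u_P$ over an alternant of length $|P|+1$ for $y-u_P$ alternate weakly, starting with $\tau(P)$. By Lemma 2.1 (ii),
$$\text{the coefficient of $a_t$ in $u_t$ has the sign }\tau(P)\,(-1)^{\pi(t)}.\tag{2.3}$$

3. Let $t\ne t'$ with $E_t\ge E_{t'}$ and $E_t>0$. Then $y-u_t$ has an alternant of length $|P|+2$. In particular $|P|+2\le m$, so the columns indexed by $P\cup\{t,t'\}$ are linearly independent, and $u_{t'}-u_t\ne0$. The sums of $u_{t'}-u_t$ over this alternant alternate weakly, starting with $\tau_t$. By Lemma 2.1 (ii), the coefficient of $a_{t'}$ in $u_{t'}-u_t$ has the sign $\tau_t(-1)^{\pi(t')+1}$ if $t<t'$, and the sign $\tau_t(-1)^{\pi(t')}$ if $t>t'$. Comparison with (2.3) for $t'$ yields
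$$\tau(P)\,\tau_t=\begin{cases}-1&\text{if }t<t',\\ \phantom{-}1&\text{if }t>t'.\end{cases}\tag{2.4}$$

4. Let $t<t'$. We claim that $\tau(P)\,\sigma_t\le\tau(P)\,\sigma_{t'}$. This is clear if both errors are at most $\eta$. Otherwise we apply (2.4) to the index with the larger error. If this index is $t$, the left-hand side equals $-1$. If it is $t'$, the right-hand side equals $1$. This proves the claim. ∎

We shall use an index many times. For this purpose we convert a multiset $I$ of at most $N$ indices into a set $[I]$ of the same size. The elements are inserted one after another. An element $s$ occupies the smallest free place $t\ge s$ in $\{1,\dots,N\}$ or, if there is none, the largest free place. We put $\sigma(I):=\sigma([I])$ and $\tau(I):=\tau([I])$.

**Lemma 2.4** *The set $[I]$ does not depend on the order of insertion, and it contains every element of $I$. For each multiset $H$ with $1\le|H|<N$, the function $s\mapsto\sigma(H+s)$ is monotone on $\{1,\dots,N\}$.*

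*Proof.* It suffices to interchange two consecutive insertions $s,s'$. If each of them alone would take a different place, then they take these places in either order. Suppose that both would take the place $t$. Then the second one takes the next free place after $t$ or, if there is none, the last free place before $t$. This again does not depend on the order.

After the insertion of $s$, the place $s$ is occupied. Finally, $[H+s]=[H]\cup\{t(s)\}$ with a nondecreasing function $t(s)$, so that Lemma 2.3 applies. ∎

## 3 Localization of an optimal support

Let $K,q,R$ be given by (1.2). Thus $K\ge4$ and $q\ge16M$. Assume that $N>R$. We choose a set $S$ of $M$ indices with minimal $E(S)$ and use the threshold $\eta:=E(S)$ in (2.2). The set $S$ and the number $\eta$ appear only in the analysis. In this section we need just two consequences of Lemma 2.4:

(P1) The function $s\mapsto\sigma(H+s)$ is monotone.

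(P2) If the multiset $I$ contains $S$, then $\sigma(I)=0$.

We fix indices $1=b_0\le b_1\le\dots\le b_q=N$, which we call *anchors*. All other indices lie in the *cells*
$$C_j:=\{t;\ b_{j-1}<t<b_j\}\qquad(j=1,\dots,q).$$
Each anchor receives a random multiplicity, whose size depends on its dyadic level. Put
$$L_i:=5K\gcd(i,q)\quad(i=0,\dots,q),\qquad\beta:=q^{-2},$$
where $\gcd(0,q)=q$. Let $n_0,\dots,n_q$ be independent random integers with
$$\mathbb P(n_i=k)=\gamma_i\,(1+1/L_i)^{-|k-1-2KL_i|}\qquad(k=1,\dots,4KL_i+1),\tag{3.1}$$
where $\gamma_i$ is the normalizing constant. For $n=(n_i)_{i=0}^q$, let $H(n)$ be the multiset consisting of $n_i$ copies of $b_i$ for $i=0,\dots,q$.

Since $\sum_{i=0}^q\gcd(i,q)=q\,(K/2+2)\le qK$, we have
$$|H(n)|\le20\,qK^3+q+1\le R-M-2.\tag{3.2}$$
Thus all multisets below have at most $R$ elements.

The distribution (3.1) hardly changes if one more copy of an anchor is added. Let $\mathbf e_0,\dots,\mathbf e_q$ be the unit vectors of $\mathbb Z^{q+1}$.

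**Lemma 3.1** *For every function $\psi$ with values in $[0,1]$,*
$$\big|\mathbb E\,\psi(n+\mathbf e_i)-\mathbb E\,\psi(n)\big|\le\frac{\mathbb E\,\psi(n)+\beta}{L_i}\qquad(i=0,\dots,q).$$

*Proof.* After averaging over the other components, we may assume that $\psi$ depends only on $n_i$. Write $L:=L_i$, $l:=4KL+1$, and $p_k:=\mathbb P(n_i=k)$. The difference of the expectations equals
$$\sum_{k=2}^{l}(p_{k-1}-p_k)\,\psi(k)+p_l\,\psi(l+1)-p_1\,\psi(1).$$
Here $|p_{k-1}-p_k|\le p_k/L$. From $(1+1/L)^L\ge2$ we obtain
$$1/\gamma_i=1+2L\big(1-(1+1/L)^{-2KL}\big)\ge L,$$
and hence $p_1=p_l\le2^{-2K}/L=\beta/L$. The two boundary terms have opposite signs, so their sum has modulus at most $\beta/L$. ∎

For a multiset $H$, indices $a,b$, and a subset $X\subset S$ we define
$$d_H(a,b):=\tfrac12\,\big|\sigma(H+a)-\sigma(H+b)\big|,\qquad D_X(a,b):=\mathbb E\,d_{H(n)+X}(a,b).$$
These numbers lie in $[0,1]$. By (P1) they are additive, i.e., $d_H(a,c)=d_H(a,b)+d_H(b,c)$ for $a\le b\le c$, and likewise for $D_X$.

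The function $D:=D_\emptyset$ describes where the sign changes when one index is added to $H(n)$. By (P2), $D_X$ vanishes as soon as $X$ contains all elements of $S$ which are not anchors. We pass from $D$ to this zero function by adding the elements of $S$ one at a time. The next lemma controls a single step.

**Lemma 3.2** *Let $i<j$, $a:=b_i$, $b:=b_j$, and $0<L\le\min\{L_i,L_j\}$. Further let $X\subset S$ and $x\in S\setminus X$. If $a\le x\le b$, then*
$$D_{X+x}(a,b)+2\beta\le(1+1/L)\,\big(D_X(a,b)+2\beta\big).\tag{3.3}$$
*If $x\le a$ or $x\ge b$, then*
$$D_X(a,b)\le D_{X+x}(a,b)+\frac2L\Big(D_X\big(\min\{x,a\},\max\{x,b\}\big)+\beta\Big).\tag{3.4}$$

*Proof.* Put $G:=H(n)+X$. The three numbers
$$d_{G+x}(a,b),\qquad d_{G+a}(x,b),\qquad d_{G+b}(x,a)$$
are half the mutual distances of $\sigma(G+x+a)$, $\sigma(G+x+b)$ and $\sigma(G+a+b)$. Hence each of them is at most the sum of the other two.

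The expectation of the first number is $D_{X+x}(a,b)$. Since $H(n)+a=H(n+\mathbf e_i)$, Lemma 3.1 shows that the expectation of the second differs from $D_X(x,b)$ by at most $(D_X(x,b)+\beta)/L$. In the same way, the expectation of the third differs from $D_X(x,a)$ by at most $(D_X(x,a)+\beta)/L$.

For $a\le x\le b$ we estimate the first number by the other two, and additivity gives (3.3). For $x\le a$ we estimate the second number by the other two and obtain
$$D_X(x,b)\le D_{X+x}(a,b)+D_X(x,a)+\frac{D_X(x,b)+D_X(x,a)+2\beta}{L}.$$
By $D_X(x,b)=D_X(x,a)+D_X(a,b)$, this implies (3.4). The case $x\ge b$ is symmetric. ∎

A *dyadic block* is a subset $Q=\{l+1,\dots,l+2^v\}$ of $\{1,\dots,q\}$, where $0\le v\le K$ and $2^v$ divides $l$. Its two ends satisfy $L_l,\,L_{l+2^v}\ge5K|Q|$. We write
$$D_X(Q):=D_X(b_l,b_{l+2^v}),\qquad S_Q:=S\cap\bigcup_{j\in Q}C_j,\qquad M_Q:=|S_Q|,$$
and introduce the weights
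$$\omega_Q:=\begin{cases}1&\text{if }|Q|=1,\\1/(K|Q|)&\text{if }|Q|\ge2.\end{cases}$$
Each $j$ lies in exactly one block of each size. Therefore
$$\sum_{Q\ni j}\omega_Q\le2,\qquad\sum_{Q\ni j}\omega_Q\,|Q|=2,\qquad\sum_Q\omega_QM_Q\le2M.\tag{3.5}$$

Now we can show that the sign change is attracted by $S$.

**Lemma 3.3** *With summation over all dyadic blocks, we have*
$$D(1,N)\le\sum_Q\omega_QM_Q\,D(Q)+\frac1{64M}.$$

*Proof.* Put $g(Q):=D_{S_Q}(Q)$. We prove by induction on $|Q|$ that
$$D(Q)\le g(Q)+\sum_{\tilde Q\subset Q}\omega_{\tilde Q}M_{\tilde Q}\,\big(D(\tilde Q)+2\beta\big),\tag{3.6}$$
where the sum runs over all dyadic blocks contained in $Q$, including $Q$ itself.

1. If $\omega_QM_Q\ge1$, then the term $\tilde Q=Q$ already gives (3.6). If $|Q|=1$ and $M_Q=0$, then $g(Q)=D(Q)$. This covers all blocks of size one.

2. Let $|Q|\ge2$ and $\omega_QM_Q<1$, i.e., $M_Q<K|Q|$. Repeated use of (3.3) with $L=5K|Q|$ gives
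$$D_X(Q)+2\beta\le\mathrm e^{1/5}\,\big(D(Q)+2\beta\big)\qquad(X\subset S_Q).$$
Let $Q'$ and $Q''$ be the halves of $Q$. Starting from $X=S_{Q'}$, we add the elements of $S_{Q''}$ one at a time. Each time we apply (3.4) to the ends of $Q'$, with $L=5K|Q|/2$. The added element lies between the ends of $Q$. Hence the last term in (3.4) is at most
$$\frac{4\,\mathrm e^{1/5}}{5K|Q|}\,\big(D(Q)+2\beta\big)\le\omega_Q\,\big(D(Q)+2\beta\big).$$
Consequently,
$$g(Q')\le D_{S_Q}(Q')+\omega_QM_{Q''}\,\big(D(Q)+2\beta\big).$$
Adding the same inequality with $Q'$ and $Q''$ interchanged, we get
$$g(Q')+g(Q'')\le g(Q)+\omega_QM_Q\,\big(D(Q)+2\beta\big).$$
Together with $D(Q)=D(Q')+D(Q'')$ and the induction hypothesis, this proves (3.6).

3. Let $Q=\{1,\dots,q\}$. Since all $n_i\ge1$, the multiset $H(n)+S_Q$ contains $S$. Thus $g(Q)=0$ by (P2). The assertion follows from (3.5), (3.6), and $4\beta M\le1/(64M)$. ∎

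It remains to show that the sign is not constant and nonzero too often.

**Lemma 3.4** *Let $\psi(n):=0$ if $\sigma(H(n)+b_0)=\sigma(H(n)+b_q)\ne0$, and $\psi(n):=1$ otherwise. Then $\mathbb E\,\psi(n)\ge1/(2M)$.*

*Proof.* Assume that for some $n$ we have
$$\psi\big(n+k\,\mathbf e_0+(M-1-k)\,\mathbf e_q\big)=0\qquad(k=0,\dots,M-1).$$
Then $\sigma(H(n)+Y)$ has one and the same nonzero value for all multisets $Y$ of $M$ elements from $\{1,N\}$. Applying (P1) to one element at a time, we see that it has this value for every multiset $Y$ of $M$ indices. For $Y=S$ this contradicts (P2).

Hence the sum of the above $M$ values of $\psi$ is at least one for every $n$. Taking expectations and applying Lemma 3.1 to each term $M-1$ times, we obtain
$$1\le M\,(1+1/L_0)^{M-1}\,\big(\mathbb E\,\psi(n)+\beta\big).$$
Here $L_0=L_q\ge320M$ and $\beta\le1/(256M^2)$, which gives the assertion. ∎

## 4 Approximation for unknown support

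We choose the anchors as quantiles of positive weights $w_1,\dots,w_N$ with sum $q$, namely
$$b_i:=\min\{t\ge1;\ w_1+\dots+w_t\ge i\}\qquad(i=0,\dots,q).\tag{4.1}$$
Then $b_0=1$, $b_q=N$, and every cell has total weight less than one. If a sign change is found at the cell $C_\xi$, the weights near this cell are increased by means of the kernel
$$h(\xi,j):=\sum_{Q\ni\xi,\,j}\omega_Q.$$
By (3.5) we have $0\le h(\xi,j)\le2$ and $\sum_{j=1}^qh(\xi,j)=2$.

**Algorithm 4.1** *(Sparse approximation in a Descartes basis)*

*Input:* $y\in\mathbb R^m$, $1\le M\le N$, $\alpha\ge0$, and access to the columns of $A$.

If $N\le R$, return the coefficients of a best approximation by all columns. Otherwise set $w_t:=q/N$ for all $t$, and perform $\lceil12M^2\ln(23N)\rceil$ rounds of the following steps.

1. Form the anchors (4.1), draw $n$ according to (3.1), and put $H:=H(n)$.
2. Compute the best approximations on the supports $[H+b_0]$ and $[H+b_q]$. If $\tau(H+b_0)=\tau(H+b_q)$, end the round.
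3. Find by bisection an index $\xi\in\{1,\dots,q\}$ with
$$\tau(H+b_{\xi-1})=\tau(H+b_0),\qquad\tau(H+b_\xi)=\tau(H+b_q).$$
4. For $j=1,\dots,q$, multiply the weights in $C_j$ by $1+h(\xi,j)$. Then rescale all weights to have the sum $q$.

Stop at once if an approximation with error zero occurs.

*Output:* The coefficient vector $z$ of the computed approximation with the smallest error.

We call a round *successful* if it computes an approximation with error at most $\eta=E(S)$. The progress in the other rounds is measured by
$$\Phi:=\sum_{x\in S}\ln w_x.$$

**Lemma 4.2** *Let the weights at the start of a round be given. Let $Z$ be the event that the round is successful, and let $F$ be the event that it is not successful and reaches step* 4. *Then the change $\Delta\Phi$ in this round satisfies*
$$\mathbb E\big(\Delta\Phi\;1_F+2M\,1_Z\big)\ge\frac1{6M}.$$

*Proof.* 1. Put $\Gamma(j):=\sum_{Q\ni j}\omega_QM_Q$. Then $\Gamma(j)\le2M$ by (3.5), and
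$$\Gamma(\xi)=\sum_{j=1}^qh(\xi,j)\,|S\cap C_j|.$$
Before rescaling, step 4 increases the total weight by at most $\sum_jh(\xi,j)=2$. Since $\ln(1+h)\ge h/2$ for $0\le h\le2$, we obtain on $F$ that
$$\Delta\Phi\ge\tfrac12\,\Gamma(\xi)-M\ln(1+2/q)\ge\tfrac12\,\Gamma(\xi)-\tfrac18.\tag{4.2}$$

2. Outside $Z$, we have $\sigma=\tau\ne0$ on all supports tested in the round. In particular, $\psi(n)=0$ outside $F\cup Z$. Lemma 3.4 gives
$$\mathbb P(F)+\mathbb P(Z)\ge\frac1{2M}.\tag{4.3}$$

3. The numbers $d_H(b_{j-1},b_j)$, $j=1,\dots,q$, have the sum $d_H(1,N)\le1$. On $F$, the number with $j=\xi$ equals one. Therefore $D(1,N)\ge\mathbb P(F)$ and
$$\sum_Q\omega_QM_Q\,D(Q)=\mathbb E\sum_{j=1}^q\Gamma(j)\,d_H(b_{j-1},b_j)\le\mathbb E\big(\Gamma(\xi)\,1_F\big)+2M\,\mathbb P(Z).$$
Lemma 3.3 now yields
$$\mathbb E\big(\Gamma(\xi)\,1_F\big)\ge\mathbb P(F)-2M\,\mathbb P(Z)-\frac1{64M}.$$
By (4.2) and (4.3), the expectation in the lemma is at least
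$$\frac38\,\mathbb P(F)+M\,\mathbb P(Z)-\frac1{128M}\ge\frac3{16M}-\frac1{128M}\ge\frac1{6M}.\qquad∎$$

**Theorem 4.3** *Let $A\in\mathbb R^{m\times N}$ be strictly totally positive, and let $y\in\mathbb R^m$, $1\le M\le N$, and $\alpha\ge0$ be arbitrary. Then Algorithm* 4.1 *returns an $R$-sparse vector $z$, where $R=\mathcal O(M\log^3(2M))$ is given by* (1.2). *With probability at least $1/2$ it satisfies*
$$\|y-Az\|_{(\alpha)}\le\min\big\{\|y-Ac\|_{(\alpha)};\ c\in\mathbb R^N\text{ is $M$-sparse}\big\}.\tag{4.4}$$
*For $\alpha=0$ this is an estimate in the maximum norm.*

*The algorithm solves $\mathcal O(M^2\log(2M)\log(2N))$ linear programs, each with at most $R+1$ unknowns and $m(m+1)$ inequalities. It reads only the columns of $A$ which occur in these programs. The choice of the supports takes expected time polynomial in $M$ and $\log N$. For rational $A$, $y$, and $\alpha$, the total expected time is polynomial in the bit length of the input.*

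*Proof.* The case $N\le R$ is clear, so let $N>R$. The sparsity of $z$ follows from (3.2).

1. All weights stay below $3$. Indeed, they start below $1$, step 4 increases only weights smaller than $1$ and by a factor of at most $3$, and the rescaling does not increase any weight. Hence $\Phi$ never exceeds its initial value by more than $M\ln(3N)$.

2. Put $r:=\lceil12M^2\ln(23N)\rceil$. Let $\nu$ be the number of the first successful round, with $\nu:=\infty$ if there is none. We add the quantities $\Delta\Phi\,1_F+2M\,1_Z$ over the first $\min\{\nu,r\}$ rounds. By step 1, the sum is at most
$$M\ln(3N)+2M\le M\ln(23N).$$
Applying Lemma 4.2 conditionally on the previous rounds, we see that the expectation of this sum is at least $\mathbb E\min\{\nu,r\}/(6M)$. Thus
$$r\,\mathbb P(\nu>r)\le\mathbb E\min\{\nu,r\}\le6M^2\ln(23N)\le r/2.$$
This proves (4.4) with probability at least $1/2$.

3. Each round solves at most $K+2$ linear programs. The weights are piecewise constant in $t$, and each round creates at most $2q+2$ new pieces. Hence they can be stored as $\mathcal O(qr)$ pieces, whose values are rational numbers with bit length polynomial in $M$ and $\log N$. The anchors, the updates, and the sets $[H+b_i]$ are computed from this list in polynomial time. The rational distributions (3.1) can be sampled with fair coins in expected time polynomial in $M$. Finally, rational linear programs are solvable in polynomial time. ∎

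**Remark 4.4** The probability refers only to the random choices of the algorithm. If we keep the best result of $\lceil\log_2(1/\delta)\rceil$ independent runs, where $0<\delta<1$, then (4.4) holds with probability at least $1-\delta$. We call this the *repeated algorithm*. Weighted maximum norms are covered as well, because scaling the rows by positive factors preserves strict total positivity. □

## 5 Noisy data and real exponents

First we compare the output with an arbitrary sparse model. Put $\rho:=R+M$.

**Lemma 5.1** *Let $z$ be $R$-sparse and satisfy* (4.4). *Let $c$ be $M$-sparse and $e:=y-Ac$. Then*
$$\|A(z-c)\|_{(\alpha)}\le2\,\|e\|_{(\alpha)},\qquad\|A(z-c)\|_1\le2\,(m+\rho\alpha)\,\|e\|_{(\alpha)}.$$
*If $e=0$ and $m\ge\rho$, then $z=c$.*

*Proof.* The first estimate is the triangle inequality. The vector $v:=A(z-c)$ is a combination of at most $\rho$ columns. By Lemma 2.1 (iii), it cannot have $\rho+1$ components with strictly alternating signs. Thus $\{1,\dots,m\}$ splits into at most $\rho$ intervals $J$ on which $v$ does not change its sign. Hence
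$$\|v\|_1=\sum_J|v(J)|\le(\rho\alpha+m)\,\|v\|_{(\alpha)}.$$
The last assertion holds because any set of at most $m$ columns is linearly independent. ∎

For $\alpha=m$ we have $\|e\|_{(\alpha)}\le\|e\|_1/m$, so that $\|y-Az\|_1\le(2\rho+3)\,\|y-Ac\|_1$. Thus the best $M$-term error in the $\ell_1$ norm is attained up to a factor which depends only on $M$. For random noise, a smaller value of $\alpha$ gives much more.

**Theorem 5.2** *Let $A\in\mathbb R^{m\times N}$ be strictly totally positive, $1\le M\le N$, and $0<\delta<1/2$. Let $y=f+\zeta$ with arbitrary $f\in\mathbb R^m$, where the components $\zeta_k$ are independent and satisfy $\mathbb E\,\mathrm e^{t\zeta_k}\le\mathrm e^{s^2t^2/2}$ for all $t\in\mathbb R$. Then the repeated algorithm with $\alpha=m/\rho$ returns an $R$-sparse vector $z$ such that, with probability at least $1-2\delta$,*
$$\frac1m\,\|Az-f\|_1\le5\min_{c\ M\text{-sparse}}\|f-Ac\|_\infty+s\,\sqrt{\frac{8\rho\,\ln(2m^2/\delta)}{m}}.$$

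*Proof.* Put $\ell:=\ln(2m^2/\delta)$. By the Chernoff bound, the inequality $|\zeta(J)|\le s\sqrt{2\ell\,|J|}$ fails for a fixed interval $J$ with probability at most $\delta/m^2$. There are at most $m^2$ intervals, and $\alpha+|J|\ge2\sqrt{\alpha|J|}$. Hence with probability at least $1-\delta$ we have
$$\|\zeta\|_{(\alpha)}\le s\sqrt{\frac{\ell}{2\alpha}}=s\sqrt{\frac{\rho\ell}{2m}}.$$
For every $y$, the estimate (4.4) holds with probability at least $1-\delta$. Assume that both events occur, and let $c$ attain the minimum in the assertion. Lemma 5.1 gives
$$\frac1m\,\|A(z-c)\|_1\le4\,\|y-Ac\|_{(\alpha)}\le4\,\|f-Ac\|_\infty+4s\sqrt{\frac{\rho\ell}{2m}}.$$
It remains to add $\frac1m\|Ac-f\|_1\le\|f-Ac\|_\infty$. ∎

The noise level $s$ need not be known, and the bound does not depend on $N$ or on the nodes. Apart from logarithmic factors, the noise term is $s\sqrt{M/m}$. This is the order of the error which already occurs when $M$ constants are estimated from $m/M$ observations each.

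Since the number of linear programs depends only logarithmically on $N$, we can use very fine parameter grids. We carry this out for exponential fitting. The difficulty is that the coefficients of a good exponential sum may be arbitrarily large, so the exponents cannot be rounded with the coefficients kept fixed. Instead we use the Harish-Chandra–Itzykson–Zuber formula [14, 16]
$$\det\big(\mathrm e^{\mu_jt_i}\big)_{i,j=1}^M=\kappa_M\prod_{i<j}(\mu_j-\mu_i)(t_j-t_i)\int\exp\Big(\sum_{i,j=1}^M\mu_j\,t_i\,|U_{ij}|^2\Big)\,\mathrm dU.\tag{5.1}$$
Here $\mu_j,t_i\in\mathbb R$, the constant $\kappa_M>0$ depends only on $M$, and $\mathrm dU$ is the normalized Haar measure on the unitary $M$-by-$M$ matrices.

**Theorem 5.3** *Let $0\le x_1<\dots<x_m\le1$, $y\in\mathbb R^m$, $\Lambda\ge1$, and $0<\varepsilon\le1$. Put*
$$\Delta:=\frac{\varepsilon}{4M^2},\qquad N:=\lceil2\Lambda/\Delta\rceil+M,\qquad\varphi_n(x):=\mathrm e^{(-\Lambda+(n-1)\Delta)\,x}.$$
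*Then Algorithm* 4.1 *with $\alpha=0$ solves $\mathcal O(M^2\log(2M)\log(2M\Lambda/\varepsilon))$ linear programs and returns an exponential sum $g$ with at most $R$ terms. With probability at least $1/2$,*
$$\max_k|y_k-g(x_k)|\le\inf\,\max_k\Big|y_k-\sum_{j=1}^Mc_j\,\mathrm e^{\mu_jx_k}\Big|+\varepsilon\,\|y\|_\infty,$$
*where the infimum is taken over all $c_j\in\mathbb R$ and all $\mu_j\in[-\Lambda,\Lambda]$.*

*Proof.* By (5.1), the matrix $A$ is strictly totally positive. Let $u\in\mathbb R^m$ be the vector of values of an exponential sum with exponents $\mu_1<\dots<\mu_M$ in $[-\Lambda,\Lambda]$, where zero coefficients are allowed. By Theorem 4.3, it suffices to find a set $T$ of $M$ indices with
$$E(T)\le\|y-u\|_\infty+\varepsilon\,\|y\|_\infty.\tag{5.2}$$

Round $\mu_j$ down to the grid and add $(j-1)\Delta$. This gives grid points $\mu'_1<\dots<\mu'_M$ with
$$\sum_{j=1}^M|\mu_j-\mu'_j|\le M^2\Delta=\varepsilon/4.$$
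Let $T$ be the set of their indices. We may assume that $E(T)>0$. By Lemma 2.2, there are $k_0<\dots<k_M$ at which $y-u_T$ takes the values $\pm E(T)$ alternately.

Let $\theta_i$ be the minor of $(\mathrm e^{\mu_jx_{k_l}})_{l=0,\,j=1}^{M,\,M}$ obtained by deleting the row $l=i$, divided by the sum of these $M+1$ positive minors. Define $\theta'_i$ in the same way for the exponents $\mu'_j$. By Laplace expansion, the functional $v\mapsto\sum_i(-1)^i\theta_i\,v_{k_i}$ annihilates $u$, and the corresponding functional with $\theta'_i$ annihilates $u_T$. Therefore
$$\Big|\sum_{i=0}^M(-1)^i\theta_i\,y_{k_i}\Big|\le\|y-u\|_\infty,\qquad\Big|\sum_{i=0}^M(-1)^i\theta'_i\,y_{k_i}\Big|=E(T).$$

Now we apply (5.1) to each minor. The factor $\prod_{i<j}(\mu_j-\mu_i)$ cancels in $\theta_i$, and likewise for $\theta'_i$. Since $\sum_it_i|U_{ij}|^2\in[0,1]$ for nodes $t_i\in[0,1]$, the passage from $\mu$ to $\mu'$ changes the exponent in the integral by at most $\varepsilon/4$. Hence $\mathrm e^{-\varepsilon/2}\le\theta'_i/\theta_i\le\mathrm e^{\varepsilon/2}$, and
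$$\sum_{i=0}^M|\theta_i-\theta'_i|\le\mathrm e^{\varepsilon/2}-1\le\varepsilon.$$
This proves (5.2). ∎

The number of terms in Theorem 5.3 is independent of the range $\Lambda$, the accuracy $\varepsilon$, and the nodes.

## 6 Examples

We finish with bases to which the results apply and with the limits of the method.

**Example 6.1** By (5.1), the matrix $(\mathrm e^{\mu_nx_k})$ is strictly totally positive for arbitrary increasing real $\mu_n$ and $x_k$. Replacing $x_k$ by $\ln x_k$, we see that $1,x,\dots,x^{N-1}$ form a Descartes basis on arbitrary positive nodes. Thus Theorem 4.3 applies to the fitting of sparse polynomials at prescribed positive nodes. After scaling rows and columns, it also applies to the translated Gaussians $\mathrm e^{-(x-\mu_n)^2}$. The functions $1/(x+\mu_n)$ with $x>0$ and increasing $\mu_n>0$, and many other kernels, can be found in [17]. □

**Example 6.2** Let $p_0,\dots,p_{N-1}$, $N\ge2$, be orthogonal polynomials for a positive measure on $\mathbb R$, with positive leading coefficients. Let $x^*$ be the largest zero of $p_{N-1}$. By Obrechkoff's theorem (see [11]), the number of zeros in $(x^*,\infty)$ of a nontrivial combination of these polynomials is at most the number of sign changes of its coefficients.

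Hence no minor of $(p_{n-1}(x_k))$ vanishes on the connected set of nodes $x^*<x_1<\dots<x_m$. If positive nodes are multiplied by a large factor, each minor has the sign of the corresponding minor for the monomials. So all minors are positive, and we have a Descartes basis.

For the Chebyshev polynomials of first kind, $x^*=\cos\frac{\pi}{2N-2}$. This covers arbitrary nodes in $[1,\infty)$, in particular those of [19]. It covers the nodes $\cos\frac{k\pi}{G}$, $k=0,\dots,m-1$, if $G>2(m-1)(N-1)$. It does not cover coarser Chebyshev grids, such as the full range of grids in [22], because the collocation matrix is then no longer strictly totally positive. □

**Example 6.3** The number $R$ in Theorem 4.3 cannot be replaced by $M$, unless every problem in NP has a randomized polynomial-time algorithm. We use an argument known from Reed–Solomon codes [7]. Given integers $0<s_1<\dots<s_N$ and $b$, put
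$$A:=(s_n^k)_{k=0,\,n=1}^{M,\,N},\qquad y:=(0,\dots,0,1,b)^{\mathrm T}.$$
This matrix is strictly totally positive by Example 6.1. For $|T|=M$, the orthogonal complement of $V_T$ is spanned by the coefficient vector of $\prod_{t\in T}(x-s_t)$. Hence $y\in V_T$ if and only if $\sum_{t\in T}s_t=b$. Deciding whether (1.1) vanishes thus solves the subset sum problem with prescribed cardinality, which is NP-complete. □

The constant in (1.2) is large and has not been optimized. The linear programs are assumed to be solved exactly, and we report no numerical experiments. For noisy data our estimates concern the fitted values, since the coefficients themselves may be arbitrarily ill-conditioned. We do not know whether $\mathcal O(M)$ terms suffice, whether the randomization can be removed, or whether (4.4) has an analogue for least squares.
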